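\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Corrected Limit Theorem for Kernel Assisted Dose Finding,\\
with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel assisted learning estimates an individualized dose rule by maximizing
an integrated Nadaraya--Watson estimator. The main theorem of Zhu, Lu, Kosorok
and Song (2020) states that the estimated coefficients have a normal limit,
with an explicit covariance, at rate $(nh_x^dh_a^3)^{1/2}$. Here $h_x$ and
$h_a$ are the bandwidths for the $d$ covariates and for the dose. That theorem
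cannot be proved as stated, because it is false. In this article we give a
counterexample that meets all of its hypotheses, and a short proof of a
corrected theorem. Under the original bandwidth conditions, the random error
is $O_p\{(nh_a^3)^{-1/2}\}$. It is asymptotically normal on this scale if
$nh_a^5\to\infty$ and $h_x/h_a$ converges, and the condition on $nh_a^5$
cannot be omitted. The proof rests on one algebraic identity, moment
calculations and a standard maximal inequality.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Asymptotic normality,
Individualized dose rules, Kernel estimation, Partial means.}

\section{Introduction}

For drugs such as warfarin, the best dose differs widely from one patient to
another. An individualized dose rule turns the covariates of a patient into a
dose, and confidence intervals for its coefficients indicate which covariates
matter. To obtain such intervals, \citet{zhu} proposed to maximize a kernel
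estimator of the expected outcome over a parametric class of rules. Their
Theorem 1 concerns consistency. Their main result, Theorem 2, asserts
asymptotic normality at rate $(nh_x^dh_a^3)^{1/2}$.

Earlier work points to a different rate. \citet{newey} studied partial means,
which average a kernel regression over some of its arguments, and showed that
the averaged arguments do not affect the rate. \citet{flores} used partial
means to estimate the best common dose for a population. The rate
$(nh^3)^{1/2}$ for the location of a univariate maximum goes back to mode
estimation \citep{parzen,eddy}. More recently, \citet{kallus} studied kernel
weighted evaluation of dose rules, and \citet{colangelo} obtained the rate
$(nh^3)^{1/2}$ for a doubly robust estimator of the slope of a dose-response
curve. These results do not cover the estimator of \citet{zhu}, and we know of
no earlier correction or alternative proof of their theorem.

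In this article we show that their Theorem 2 is false, and we prove a
corrected version for the same estimator. The published argument passes
through pointwise limit theorems for four kernel sums, weak convergence of a
process indexed by the covariates, and the second and third derivatives of a
random ratio. We instead write the objective exactly as a sample mean plus a
term containing the product of two centered errors. A bound on its oscillation
gives both the rate and the linear expansion of the maximizer, and the central
limit theorem is used once. Linearizing and then integrating is the idea of
\citet{newey}. Our sample mean is a smoothed form of the doubly robust score
in \citet{kallus} and \citet{colangelo}. The construction of brackets
\citep{andrews} and the argument over dyadic shells
\citep[Section 3.2]{vw} are standard.

Section 2 describes the estimator and the published claim. Section 3 states
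the corrected results, and Section 4 gives the counterexample. Section 5
locates the error in the published proof. The two theorems are proved in the
appendix, which uses no result of \citet{zhu}.

\section{Method}

\subsection{Problem Setting}

Let $(X_i,A_i,Y_i)$, $i\le n$, be independent copies of $(X,A,Y)$, with
covariates $X\in\X\subset\R^d$, $d\ge1$, dose $A\in\A\subset\R$ and outcome
$Y\in\R$. Write $f$ for the density of $(X,A)$ and $f_X$ for that of $X$. Let
$m(x,a)$, $m_2(x,a)$ and $\sigma^2(x,a)$ be the conditional mean, second
moment and variance of $Y$, and put $r=mf$. The dose rules are
$\pi_\beta(x)=g(\beta^Tx)$, where $g$ is a fixed link and $\beta$ lies in a
compact set $\Theta\subset\R^d$. For any function $\psi(x,a)$, write
\[
 \psi[\beta]=\int_\X\psi\{x,\pi_\beta(x)\}\,dx .
\]
The target $\beta^*$ maximizes $M(\beta)=(mf_X)[\beta]$. Under the usual
causal assumptions, $M(\beta)$ is the mean outcome when everyone follows
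$\pi_\beta$.

\subsection{The Estimator}

Let $K_d$ and $K$ be kernels on $\R^d$ and $\R$. Put
$K_{d,b}=b^{-d}K_d(\cdot/b)$ and $K_h=h^{-1}K(\cdot/h)$, and let $\Pn$ denote
the sample mean. For bandwidths $h_x,h_a\to0$, define
\begin{gather*}
 \hat f_X(x)=\Pn K_{d,h_x}(x-X),\qquad
 \hat f(x,a)=\Pn K_{d,h_x}(x-X)K_{h_a}(a-A),\\
 \hat r(x,a)=\Pn YK_{d,h_x}(x-X)K_{h_a}(a-A).
\end{gather*}
Denote their expectations by $\bar f_X$, $\bar f$ and $\bar r$, and set
\[
 M_n(\beta)=(\hat r\hat f_X/\hat f)[\beta],\qquad
 \bar M_n(\beta)=(\bar r\bar f_X/\bar f)[\beta].
\]
The estimator $\hat\beta_n$ of \citet{zhu} is a measurable maximizer of $M_n$
over $\Theta$, defined arbitrarily if there is none. Let $\beta_n$ maximize
$\bar M_n$ over $\Theta$. This point is not random, and $\beta_n-\beta^*$ is
the smoothing bias.

Dots denote derivatives. Let $\kappa_{0,2}=\int K^2$,
$\dot\kappa_{0,2}=\int\dot K^2$ and $D=\nabla^2M(\beta^*)$. For $\rho\ge0$ and
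$t\in\R^d$, define
\begin{align*}
 J(t)&=\int\Big\{\int K_d(u)\dot K(v+t^Tu)\,du\Big\}^2dv,\\
 \Sigma_\rho&=\int_\X J\{\rho\,\dot g(\beta^{*T}x)\beta^*\}\,
 \dot g^2(\beta^{*T}x)\,xx^T f_X^2(x)\,
 \frac{\sigma^2\{x,\pi_{\beta^*}(x)\}}{f\{x,\pi_{\beta^*}(x)\}}\,dx .
\end{align*}
Since $J(0)=\dot\kappa_{0,2}$, the matrix called $\Sigma_S(\beta^*)$ by
\citet{zhu} is $\kappa_{0,2}\Sigma_0$. Their Theorem 2 asserts that if
\begin{equation}\label{bw}
 nh_x^{2d}h_a^2\to\infty\quad\text{and}\quad nh_x^dh_a^3\to\infty,
\end{equation}
then, in distribution,
\begin{equation}\label{claim}
 (nh_x^dh_a^3)^{1/2}(\hat\beta_n-\beta^*)\to
 N(0,\kappa_{0,2}D^{-1}\Sigma_0D^{-1}).
\end{equation}

\section{Theoretical Results}

We work under the following regularity conditions.

\begin{assumption}\label{A1}
$K$ is even, integrates to one and has a bounded third derivative, and
$K,\dot K,\ddot K$ are $O(|v|^{-4})$ at infinity. $K_d$ is an even Lipschitz
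probability density with finite second moments and $K_d(0)>0$.
\end{assumption}

\begin{assumption}\label{A2}
$\beta^*$ is the only maximizer of $M$ in $\Theta$.
\end{assumption}

\begin{assumption}\label{A3}
$\X$ is the closure of a bounded Lipschitz domain, such as a box, and $\A$ is
a compact interval. On $\X\times\A$, $f$ has a positive lower bound, and $m$
and $f$ are restrictions of functions on $\R^{d+1}$ with bounded derivatives
of orders $0$ to $4$.
\end{assumption}

\begin{assumption}\label{A4}
$m_2$ is continuous, and $E(|Y|^q\mid X,A)$ is bounded for some $q>2$.
\end{assumption}

\begin{assumption}\label{A5}
$g$ is twice continuously differentiable, with values in the interior of $\A$.
\end{assumption}

Gaussian kernels and the logistic link with $\A=[0,1]$ are allowed. The list
is not identical to that of \citet{zhu}. We add conditions on $K_d$, the shape
of $\X$, the moments of $Y$ and the range of $g$. We replace their integral
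conditions on $K$ by symmetry and decay, and we require derivatives to exist
everywhere. On the other hand, $g$ needs only two derivatives. The example in
Section 4 satisfies both lists.

The first theorem recovers consistency. The second replaces \eqref{claim}.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A5} hold and $nh_x^{2d}h_a^2\to\infty$. Then
$\sup_\Theta|M_n-M|\to0$ and $\hat\beta_n\to\beta^*$ in probability.
\end{theorem}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A5} and \eqref{bw} hold, with $\beta^*$
interior to $\Theta$ and $D$ nonsingular.
\begin{enumerate}
\item[(a)] $\hat\beta_n-\beta_n=O_p\{(nh_a^3)^{-1/2}\}$.
\item[(b)] If $nh_a^5\to\infty$ and $h_x/h_a\to\rho\in[0,\infty)$, then, in
distribution,
\[
 (nh_a^3)^{1/2}(\hat\beta_n-\beta_n)\to N(0,D^{-1}\Sigma_\rho D^{-1}).
\]
\item[(c)] If $nh_a^5\to0$, then $(nh_a^3)^{1/2}(\hat\beta_n-\beta_n)\to0$ in
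probability.
\item[(d)] $\beta_n-\beta^*=O(h_a^2+h_x)$. This improves to $O(h_a^2+h_x^2)$
if $\partial_am\{x,\pi_{\beta^*}(x)\}=0$ on $\X$, as happens when
$\pi_{\beta^*}$ is optimal among all dose rules.
\end{enumerate}
\end{theorem}

For standard Gaussian kernels, $J(t)=\dot\kappa_{0,2}(1+|t|^2)^{-3/2}$. One
may replace $\beta_n$ by $\beta^*$ in (b) whenever the bound in (d) is
$o\{(nh_a^3)^{-1/2}\}$. For instance, this holds for $d=1$, $h_a=n^{-1/6}$ and
$h_x=n^{-3/10}$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{T2}, any limit in distribution of
$(nh_x^dh_a^3)^{1/2}(\hat\beta_n-\beta^*)$ is a point mass. Hence, if
$\Sigma_0\ne0$, then \eqref{claim} fails for every bandwidth sequence
satisfying \eqref{bw}.
\end{corollary}

\begin{proof}
By (a), the statistic equals the nonrandom vector
$(nh_x^dh_a^3)^{1/2}(\beta_n-\beta^*)$ plus $O_p(h_x^{d/2})=o_p(1)$. A weak
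limit of nonrandom vectors is a point mass.
\end{proof}

\section{A Counterexample}

Consider a randomized trial with $d=1$. Let $X$ be uniform on $[-2,2]$, $A$
uniform on $[0,1]$ and $W$ standard normal, all independent. Let $g$ be an
infinitely differentiable function equal to $1/4$ on $(-\infty,-1]$ and to
$3/4$ on $[1,\infty)$, with $\dot g>0$ on $(-1,1)$. Take standard Gaussian
kernels and
\[
 Y=-\{A-g(X)\}^2+W,\qquad \Theta=[1/2,3/2],\qquad h_x=h_a=n^{-2/9}.
\]
This is the order of bandwidth used by \citet{zhu}. Both expressions in
\eqref{bw} equal $n^{1/9}$.

Their five assumptions hold. The first admits the Gaussian kernel. The second
requires a unique maximizer, and $M(\beta)=-E\{g(\beta X)-g(X)\}^2$ vanishes
only at $\beta^*=1$. The third requires $m$ and $f$ to be smooth, with $m$
bounded and $f$ bounded below on the support; here $f=1/4$. The last two
require three moments of $X$ and three bounded derivatives of $g$.

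Our assumptions also hold. With $\gamma=E\{X^2\dot g^2(X)\}>0$, we have
$D=-2\gamma$ and $\Sigma_0=\dot\kappa_{0,2}\gamma$. Thus \eqref{claim} says
that $n^{1/18}(\hat\beta_n-1)$ has a normal limit with variance
$\kappa_{0,2}\dot\kappa_{0,2}/(4\gamma)>0$. However, parts (a) and (d) of
Theorem \ref{T2} give
\[
 n^{1/18}(\hat\beta_n-1)=n^{1/18}\,O_p(n^{-1/6}+n^{-4/9})=O_p(n^{-1/9}).
\]
By part (c), the limit is still zero on the scale $(nh_a^3)^{1/2}$. Since
$\Sigma_1>0$, the condition $nh_a^5\to\infty$ cannot be omitted from (b).

The formula for $M_n$ in \citet{zhu} could also be read as an integral over
all of $\R^d$. The example covers that reading too. For $|x|>2$, the dose
$g(\beta x)$ is the same for every $\beta\in\Theta$. The extra integral is
therefore a constant in $\beta$, finite because
$|\hat r/\hat f|\le\max_i|Y_i|$, and $\hat\beta_n$ is unchanged.

\section{Discussion and Conclusion}

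The decisive error is in the last step of Appendix B.1 of \citet{zhu}. The
normalized integrand of the score is found there to have a limiting covariance
$\Sigma_{\mathcal G}(x_1,x_2)$ that vanishes for $x_1\ne x_2$. The double
integral of this covariance is then equated with its integral along the
diagonal. But the diagonal has Lebesgue measure zero, so the double integral
is zero. Integration over the covariates reduces the order of the variance,
and the factor $h_x^d$ does not belong in the rate.

Our results are asymptotic and concern the exact integral over $\X$. We have
not examined the software of \citet{zhu}, and we draw no conclusion about the
coverage in their simulations. We do not identify a nondegenerate limit when
$nh_a^5$ stays bounded or $h_x/h_a\to\infty$. For larger $d$, \eqref{bw}
prevents the bound in (d) from being negligible, so inference about $\beta^*$
itself calls for further control of the bias.

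\appendix

\section{Proof of Theorem \ref{T1}}

Write $b=h_x$, $h=h_a$ and $\nu=nb^dh$. Fix a compact interval $I$ inside the
interior of $\A$ whose own interior contains $\pi_\beta(x)$ for all
$\beta\in\Theta$ and $x\in\X$. In both appendices, $n$ is large,
$j\in\{0,1,2\}$, and bounds are uniform in $(x,a)\in\X\times I$ and
$\beta\in\Theta$. The positive constants $c,C$ may change from line to line,
and $\|\cdot\|_2$ is the $L^2(P)$ norm.

\medskip\noindent\emph{The expectations.}
To account for the boundary of $\X$, put
\[
 \lambda(x)=\int_\X K_{d,b}(x-y)\,dy,\qquad
 \tau(x)=\int(1+|u|)K_d(u)1\{x-bu\notin\X\}\,du .
\]
In a bounded Lipschitz domain, a ball of radius $t\le1$ centered in $\X$ meets
$\X$ in volume at least $ct^d$. Also, the points of $\X$ within distance $t$
of its complement have volume at most $Ct$. Hence
\[
 c\le\lambda\le1,\qquad 1-\lambda\le\tau\le C,\qquad \int_\X\tau\le Cb .
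\]
Let $\phi$ be $f$ or $r$, and set $\eta(x)=h^2+b^2+b\tau(x)$. Then
\begin{align*}
 \partial_a^j\bar\phi(x,a)
 &=\int_\X\int_\A K_{d,b}(x-y)K_h(a-s)\,\partial_s^j\phi(y,s)\,ds\,dy+O(h^2)\\
 &=\lambda(x)\,\partial_a^j\phi(x,a)+O\{\eta(x)\}.
\end{align*}
The first line is integration by parts in $s$. Its boundary terms are $O(h^2)$
by the decay of $K$ and $\dot K$, since $a$ stays away from the ends of $\A$.
The second line is Taylor's formula at $(x,a)$ with quadratic remainder. Its
linear terms contribute $O(b\tau+h^2)$ because the kernels are even. In the
same way, $\bar f_X=\lambda f_X+O(\eta)$.

It follows that $\bar f\ge2c_0$ for a constant $c_0>0$. The ratios
$\bar m=\bar r/\bar f$ and $\bar w=\bar f_X/\bar f$ satisfy
\begin{equation}\label{ratios}
 \partial_a^j\bar m=\partial_a^jm+O(\eta),\qquad
 \partial_a^j\bar w=\partial_a^j(f_X/f)+O(\eta),
\end{equation}
because $\lambda$ does not depend on $a$ and cancels. In particular, these
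derivatives are bounded. As $\bar M_n(\beta)=(\bar m\bar f_X)[\beta]$ and
$\int_\X\eta=O(h^2+b^2)$, we obtain
\begin{equation}\label{bias}
 \nabla^j\bar M_n(\beta)=\nabla^j(\lambda mf_X)[\beta]+O(h^2+b^2)
 =\nabla^jM(\beta)+O(h^2+b).
\end{equation}

\medskip\noindent\emph{The random errors.}
Define the centered quantities
\[
 \hat e_1=\hat r-\bar m\hat f,\qquad \hat e_2=\hat f_X-\bar w\hat f .
\]
Each of $\hat f_X$, $h^j\partial_a^j\hat f$ and $h^j\partial_a^j\hat r$ is a
mean of $n$ independent terms with second moment at most $C/(b^dh)$. Its
variance is thus at most $C/\nu$, and \eqref{ratios} gives
\begin{equation}\label{var}
 \|\hat f_X-\bar f_X\|_2+\|h^j\partial_a^j\hat e_1\|_2
 +\|h^j\partial_a^j\hat e_2\|_2\le C\nu^{-1/2}.
\end{equation}

Let $\Ev$ be the event that $|h^j\partial_a^j(\hat f-\bar f)|\le c_0$ on all
of $\X\times I$ for $j=0,1,2$. On $\Ev$,
\begin{equation}\label{denom}
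 \hat f\ge c_0,\qquad |h^j\partial_a^j(1/\hat f)|\le C .
\end{equation}
The terms averaged in $h^j\partial_a^j\hat f$ are bounded by $C/(b^dh)$. By
Bernstein's inequality, the deviation at a given point exceeds $c_0/2$ with
probability at most $2e^{-c\nu}$. The deviation is Lipschitz in $(x,a)$ with
constant $C(b^dh)^{-2}$. The condition $nb^{2d}h^2\to\infty$ makes this
constant $o(n)$ and gives $\nu\ge n^{1/2}$. A union bound over a $1/n$-net of
$O(n^{d+1})$ points now shows that $P(\Ev)\to1$.

\medskip\noindent\emph{Uniform convergence.}
Every continuously differentiable $\phi$ satisfies
$\sup_I\phi^2\le|I|^{-1}\int_I\phi^2+2\int_I|\phi\dot\phi|$. Hence
\eqref{var} gives $E\sup_{a\in I}\hat e_1^2(x,a)\le C/(\nu h)$. Since
\[
 M_n(\beta)-\bar M_n(\beta)
 =\{\bar m(\hat f_X-\bar f_X)+\hat e_1\hat f_X/\hat f\}[\beta],
\]
the Cauchy--Schwarz inequality yields
$E(1_\Ev\sup_\Theta|M_n-\bar M_n|)\le C(\nu h)^{-1/2}\to0$. With
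\eqref{bias}, this proves uniform convergence. The function $M$ is continuous
and has a unique maximizer in the compact set $\Theta$. Therefore
$\hat\beta_n\to\beta^*$ in probability, and also $\beta_n\to\beta^*$. \qed

\section{Proof of Theorem \ref{T2}}

Put $\epsilon=(nh^3)^{-1/2}$. Let $Z=M_n-\bar M_n$ on $\Ev$ and $Z=0$
otherwise. For a function $F$ of $\beta$, define
\[
 \omega_\delta(F;\beta_0)=\sup\{|F(\beta)-F(\beta_0)|:
 \beta\in\Theta,\ |\beta-\beta_0|\le\delta\},\qquad
 \omega_\delta(F)=\omega_\delta(F;\beta_n).
\]
The matrix $D$ is negative definite. By \eqref{bias}, there is a fixed open
ball $\mathcal U\subset\Theta$ about $\beta^*$ on which all eigenvalues of
$\nabla^2\bar M_n$ are at most $-c$. For large $n$, we have
$\beta_n\in\mathcal U$ and $\nabla\bar M_n(\beta_n)=0$.

We deduce the theorem from three facts, which are proved afterwards:
\begin{align}
 E\,\omega_\delta(\nabla^kZ)&\le C\delta\epsilon h^{-k}
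   &&\text{for $k=0,1$ and all $\delta>0$},\label{osc}\\
 E\,\omega_\delta(Z)&=o(\delta\epsilon)
   &&\text{if $\delta=\delta_n$ and $\delta/h\to\infty$},\label{small}\\
 \epsilon^{-1}\nabla Z(\beta_n)&\to N(0,\Sigma_\rho)
   &&\text{in distribution, if $b/h\to\rho<\infty$}.\label{clt}
\end{align}

The event $\Ev'=\Ev\cap\{\hat\beta_n\in\mathcal U\}$ has probability tending
to one. On this event,
\begin{equation}\label{basic}
 c|\hat\beta_n-\beta_n|^2\le\bar M_n(\beta_n)-\bar M_n(\hat\beta_n)
 \le Z(\hat\beta_n)-Z(\beta_n).
\end{equation}
Fix $T>0$ and let $\delta_i=2^iT\epsilon$. If
$\delta_{i-1}<|\hat\beta_n-\beta_n|\le\delta_i$, then \eqref{basic} forces
$\omega_{\delta_i}(Z)\ge c\delta_i^2/4$. Markov's inequality and \eqref{osc}
give
\[
 P(\Ev',\ |\hat\beta_n-\beta_n|>T\epsilon)
 \le\sum_{i\ge1}C\epsilon/\delta_i=C/T,
\]
which proves (a).

In (b) we have $\epsilon/h\to0$, so \eqref{osc} gives
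$\omega_{T\epsilon}(\nabla Z)=o_p(\epsilon)$ for each $T$. By (a),
\eqref{bias} and the continuity of $\nabla^2M$, on $\Ev'$ we have
\[
 0=\nabla\bar M_n(\hat\beta_n)+\nabla Z(\hat\beta_n)
  =D(\hat\beta_n-\beta_n)+\nabla Z(\beta_n)+o_p(\epsilon).
\]
Now \eqref{clt} proves (b).

In (c) we have $\epsilon/h\to\infty$, so \eqref{small} gives
$\omega_{T\epsilon}(Z)=o_p(\epsilon^2)$ for each $T$. Then (a) and
\eqref{basic} prove (c).

Strong concavity on $\mathcal U$ gives
$c|\beta_n-\beta^*|\le|\nabla\bar M_n(\beta^*)|$. Part (d) follows from
\eqref{bias}, since $\nabla M(\beta^*)=0$ and, under the additional condition,
$\nabla(\lambda mf_X)[\beta^*]=0$.

\subsection{Proof of Equations (\ref{osc}) and (\ref{small})}

The definitions of $\hat e_1$ and $\hat e_2$ give the exact identity
\begin{equation}\label{identity}
 \frac{\hat r\hat f_X}{\hat f}
 =\bar m\hat f_X+\bar w\hat e_1+\frac{\hat e_1\hat e_2}{\hat f}
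 =\Pn\ell+R,
\end{equation}
where $R=\hat e_1\hat e_2/\hat f$ and
\[
 \ell(x,a)=K_{d,b}(x-X)
 \big(\bar m(x,a)+\bar w(x,a)\{Y-\bar m(x,a)\}K_h(a-A)\big).
\]
Since $E\ell=\bar m\bar f_X$, we have
$Z(\beta)=(\Pn-E)\ell[\beta]+R[\beta]$ on $\Ev$.

\medskip\noindent\emph{Moments along a rule.}
For a nonrandom measurable $\pi:\X\to I$, let
$G_j(\psi,\pi)=\int_\X|\partial_a^j\psi\{x,\pi(x)\}|\,dx$. Uniformly in $\pi$,
and for $2\le s\le q$,
\begin{equation}\label{mom}
 E\{1_\Ev G_j(R,\pi)\}\le\frac{C}{\nu h^j},\qquad
 E\{G_j(\ell,\pi)^s\}\le Ch^{1-(j+1)s}.
\end{equation}
The first bound follows from the product rule, \eqref{var}, \eqref{denom} and
the Cauchy--Schwarz inequality. For the second, note that
\begin{equation}\label{env}
 |\partial_a^j\ell(x,a)|\le CK_{d,b}(x-X)H_j(a),\qquad
 H_j(a)=1+\frac{1+|Y|}{h^{j+1}(1+|a-A|/h)^4}.
\end{equation}
The measure $K_{d,b}(x-X)\,dx$ has mass at most one on $\X$. By Jensen's
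inequality,
\[
 G_j(\ell,\pi)^s\le C\int_\X K_{d,b}(x-X)H_j\{\pi(x)\}^s\,dx .
\]
The conditional density of $A$ given $X$ is bounded, so
$E\{H_j(a)^s\mid X\}\le Ch^{1-(j+1)s}$. This proves \eqref{mom}. No power of
$b$ appears in its second bound, which is why $h_x$ is absent from the rate.

\medskip\noindent\emph{Oscillations.}
If $|\beta-\beta_0|\le\delta$, then both $\pi_\beta(x)$ and
$\nabla\pi_\beta(x)$ are within $C\delta$ of their values at $\beta_0$. Let
$\pi^t(x)$ be the point of $I$ nearest to $\pi_{\beta_0}(x)+t$. The
fundamental theorem of calculus in the dose variable gives, for $k=0,1$,
\[
 \omega_\delta(\nabla^k\psi[\cdot];\beta_0)
 \le C\int_{-C\delta}^{C\delta}G_{k+1}(\psi,\pi^t)\,dt
   +C\delta\,G_1(\psi,\pi^0).
\]
By \eqref{mom} and Minkowski's inequality, for all $\beta_0\in\Theta$ and
$\delta>0$,
\begin{equation}\label{local}
 E\{1_\Ev\,\omega_\delta(\nabla^kR[\cdot];\beta_0)\}
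 \le\frac{C\delta}{\nu h^{k+1}},\qquad
 \|\omega_\delta(\nabla^k\ell[\cdot];\beta_0)\|_2\le L\delta,
\end{equation}
where $L=Ch^{-k-3/2}$. Moreover,
\begin{equation}\label{rem}
 (\nu h)^{-1}=\epsilon\,(nb^{2d}h)^{-1/2}=o(\epsilon).
\end{equation}
Thus $R$ contributes $o(\delta\epsilon h^{-k})$ to \eqref{osc} and
\eqref{small}, uniformly in $\delta$.

For the sample mean we use the bracketing maximal inequality
\citep[Theorem 2.14.2]{vw}. It states that a class $\mathcal F$ of measurable
functions with square integrable envelope $F$ satisfies
\[
 E\sup_{\phi\in\mathcal F}|(\Pn-E)\phi|
 \le Cn^{-1/2}\int_0^{\|F\|_2}\{1+\log N_{[\,]}(t)\}^{1/2}dt .
\]
Here $C$ is universal, and $N_{[\,]}(t)$ is the least number of brackets of
$L^2$ width at most $t$ that cover $\mathcal F$. The suprema below are
measurable by continuity in $\beta$.

Apply this to each coordinate of
$\nabla^k\ell[\beta]-\nabla^k\ell[\beta_n]$, for $\beta\in\Theta$ with
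$|\beta-\beta_n|\le\delta$, taking $F=\omega_\delta(\nabla^k\ell[\cdot])$. For
$0<\theta\le1$, cover the index set by at most $(C/\theta)^d$ balls of radius
$\theta\delta/2$ centered in it. On each ball, the function at the center plus
or minus its oscillation is a bracket. By \eqref{local}, its width is at most
$\theta L\delta$. Hence, with $\theta_0=\|F\|_2/(L\delta)\le1$,
\[
 E\,\omega_\delta\{(\Pn-E)\nabla^k\ell[\cdot]\}
 \le C\delta\epsilon h^{-k}\int_0^{\theta_0}\{1+d\log(C/\theta)\}^{1/2}d\theta .
\]
The integral is bounded, which proves \eqref{osc}.

For \eqref{small}, take $k=0$. Integrating over $A$ in \eqref{env} shows that,
for any $a_0$,
\[
 E\Big\{\sup_{|a-a_0|\le C\delta}H_0(a)^2\,\Big|\,X\Big\}\le C(\delta+h)h^{-2}.
\]
Jensen's inequality, used as before, gives $\|F\|_2^2\le C(\delta+h)h^{-2}$.
So $\theta_0^2\le C(\delta+h)h/\delta^2\to0$ when $\delta/h\to\infty$, and
\eqref{small} follows.

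\subsection{Proof of Equation (\ref{clt})}

Let $\xi_n=h^{3/2}\nabla\ell[\beta_n]$. Its mean is
$h^{3/2}\nabla\bar M_n(\beta_n)=0$. By \eqref{identity}, \eqref{mom} and
\eqref{rem},
\[
 \epsilon^{-1}\nabla Z(\beta_n)=n^{1/2}\Pn\xi_n+o_p(1),\qquad
 n^{1-q/2}E|\xi_n|^q\le C(nh)^{1-q/2}\to0 .
\]
By Lyapunov's central limit theorem, it remains to show that
$E\xi_n\xi_n^T\to\Sigma_\rho$.

The terms of $\xi_n$ in which the derivative falls on $\bar m$ or $\bar w$
have second moment $O(h^3h^{-1})=o(1)$, by the calculation for \eqref{mom}
with $j=0$. In the remaining term, the derivative falls on $K_h$. Substitute
$x=X+bu$ and put $V=\{\pi_{\beta_n}(X)-A\}/h$. That term becomes
\[
 \xi_n'=h^{-1/2}\{YU_{n0}(X,V)-U_{n1}(X,V)\},
\]
where, for $i=0,1$ and with $x=y+bu$,
\[
 U_{ni}(y,v)=\int_{\{u:\,x\in\X\}}K_d(u)\,
 (\bar m^i\bar w)\{x,\pi_{\beta_n}(x)\}\,
 \dot g(\beta_n^Tx)\,x\,\dot K(v+s_n)\,du
\]
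and $s_n=\{\pi_{\beta_n}(x)-\pi_{\beta_n}(y)\}/h$. Since $b/h\to\rho$, we have
$|s_n|\le C|u|$ and $s_n\to\rho\,\dot g(\beta^{*T}y)\beta^{*T}u$. In
particular, $|\dot K(v+s_n)|\le C(1+|u|)/(1+|v|)$, and so
$|U_{ni}(y,v)|\le C/(1+|v|)$.

For $y$ in the interior of $\X$, \eqref{ratios} and dominated convergence give
$U_{ni}(y,v)\to m\{y,\pi_{\beta^*}(y)\}^i\,U(y,v)$, where
\[
 U(y,v)=\frac{f_X(y)\,\dot g(\beta^{*T}y)\,y}{f\{y,\pi_{\beta^*}(y)\}}
 \int K_d(u)\dot K\{v+\rho\,\dot g(\beta^{*T}y)\beta^{*T}u\}\,du .
\]
The pair $(X,V)$ has density $hf\{y,\pi_{\beta_n}(y)-hv\}$, with $f=0$ off
$\X\times\A$. Its factor $h$ cancels the factor $h^{-1}$ in
$\xi_n'(\xi_n')^T$. Condition on $(X,V)$ and use the continuity of $m$, $m_2$
and $f$. Dominated convergence, with the bound $C(1+|v|)^{-2}$, gives
\[
 E\xi_n'(\xi_n')^T\to\int_\X\int_\R
 (\sigma^2f)\{y,\pi_{\beta^*}(y)\}\,U(y,v)U(y,v)^T\,dv\,dy=\Sigma_\rho .
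\]
This proves \eqref{clt} and completes the proof of Theorem \ref{T2}. \qed

\end{document}
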